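# The Sampling Region of Coupled Tensor Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensors that share latent factors are expected to help each other in completion, but the amount of help has not been known. This paper determines it for generic noiseless data and uniformly sampled entries. The model may be any irreducible algebraic family of tensor tuples that is invariant under a change of basis in each mode. This includes coupled CP, Tucker and tensor ring (TR) models with fully or partly shared factors. Let $h(A)$ be the dimension of a subfamily $A$ of the tensors and $m(A)$ its number of samples. Up to an explicit slack, the tensors that can be completed are exactly those in the set minimizing $h(A)-m(A)$. In particular, the region in which all can be completed is the Slepian–Wolf region, with dimension in place of entropy. The completion is unique for undercomplete models, and unique up to finitely many choices in general. For two coupled TRs we obtain the sharp threshold in closed form, also at ranks whose square exceeds the mode size.

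## 1 Introduction

Multi-way data from different sources often have modes in common, such as users, locations or wavelengths. Coupled tensor completion fits all the incomplete tensors together, so that entries observed in one can stand in for entries missing from another. Its basic theoretical question is the rate of this exchange.

Existing methods either minimize a coupled norm [3] or optimize shared latent factors [1], [2]. Huang, Liu and Zhu [1] allow tensor rings to share arbitrary corner blocks of their factors. In their experiments, one ring is recovered exactly from fewer entries than it needs alone, and the gain grows with the sampling rate of the other ring and with the number of shared factors. They support this with an excess risk bound and an informal appeal to mutual information. Bounds of this kind [1], [3] do not locate the transition to exact recovery. For a single ring of order $D$ and mode size $I$, the exact recovery guarantee of [4] uses at least order $I^{D/2}$ entries.

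A second line of work asks when the samples determine the data. Sufficient sample sizes for two coupled matrices are given in [5], without sharp constants. Hamaguchi and Tanigawa [6] find the threshold for one generic tensor of fixed CP rank, building on graph rigidity [7]. Peled and Peleg [8] show that the parameter count is sharp for the rigidity of random graphs in a range of growing dimensions. Regions of Slepian–Wolf type [9] are known in distributed compressed sensing [10], [11], and the dimension of a variety governs its recovery from generic linear measurements [12]. These last results rely on measurements that mix many coordinates. To our knowledge, no sharp region was known for coupled completion from entries.

This paper makes three contributions.

1. We prove a Slepian–Wolf theorem for coupled completion (Theorem 2). It applies to any number of tensors, any pattern of common modes and any basis-independent algebraic model. The bounds are non-asymptotic, and their constant does not depend on the model or the ranks.
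2. We determine which tensors can be completed when not all of them can (Theorem 3). To first order, the samples of a tensor that cannot itself be completed are of no use to the others.
3. For the model of [1], with orders $D_1,D_2$, rank $R$ and $L$ factors sharing $\Gamma\times\Gamma$ blocks, we show that the first ring has the sharp threshold
$$m_1^*=D_1IR^2-\min\left\{LI\Gamma^2,\ \left(m_2-D_2IR^2+LI\Gamma^2\right)_+\right\},\tag{1}$$
where $m_2$ is the number of samples of the second ring. This holds over the whole range of ranks, apart from polylogarithmic windows (Corollary 1).

Section 2 fixes notation. Section 3 gives the linear theorem on which the method rests. Section 4 states the sampling bounds, Section 5 applies them to coupled TRs, and Section 6 concludes. The proofs are in the appendices.

## 2 Notations and Preliminaries

### 2.1 Notations

Mode $d$ has size $I_d$, and $I_J=\prod_{d\in J}I_d$ for a set $J$ of modes. There are $N$ tensors. Tensor $n$ has a set $\mathbb D_n$ of distinct modes with $2\le|\mathbb D_n|\le D$, and these sets may overlap. Its index set is $E_n=\prod_{d\in\mathbb D_n}[I_d]$. For $A\subseteq[N]$, let $E_A$ be the disjoint union of the $E_n$ with $n\in A$, and let $E=E_{[N]}$. A tuple $\mathcal T=(\mathcal T_1,\dots,\mathcal T_N)$ is a point of $\mathbb C^E$. We write $x(A)=\sum_{n\in A}x_n$, and fix a number $\ell\ge\log(N\max_dI_d)$.

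A *face of type $J$* in $E_n$ is obtained by fixing the indices in $J\subseteq\mathbb D_n$ and leaving the other modes free. The *slice* $(d,i)$ consists of the entries with $d$-th index $i$ in all tensors that have mode $d$. The density of $S$ in $F$ is $|S\cap F|/|F|$. For a subspace $W$, we write $W(S)$ for its elements supported in $S$, and $\operatorname{supp}W$ for the union of the supports of its elements.

The group $G=\prod_d\mathrm{GL}(I_d,\mathbb C)$ acts on $\mathbb C^E$, with $g_d$ multiplying mode $d$ of every tensor that has it. A *coupled model* is an irreducible closed $G$-invariant variety $X\subseteq\mathbb C^E$ on which no $\mathcal T_n$ vanishes identically. Let $X_A$ be the closure of its projection to $\mathbb C^{E_A}$, and put
$$h(A)=\dim X_A,\qquad h_n=h(\{n\}),\qquad h(A\mid A^c)=h([N])-h(A^c).$$
The model is *undercomplete* if, for every $\mathcal T\in X$ and every mode $d$, the $I_d$ slices of that mode are linearly dependent.

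Independently for each $n$, we draw a Poisson number of entries of $E_n$, with mean $m_n$, uniformly and with replacement. The observed set is $\Omega$. The tensors in $A$ are *finitely* (respectively *uniquely*) *completable* if, for generic $\mathcal T\in X$, the set
$$\{\mathcal T'|_{E_A}:\ \mathcal T'\in X,\ \mathcal T'|_\Omega=\mathcal T|_\Omega\}$$
is finite (respectively a single point). Generic means outside a proper subvariety. For a model with a real polynomial parametrization, this covers almost every real parameter.

### 2.2 Preliminaries of coupled tensor rings

A TR of order $D$ and rank $R$ has entries $\operatorname{tr}(\mathbf U^{(1)}_{i_1}\cdots\mathbf U^{(D)}_{i_D})$, with $R\times R$ matrices $\mathbf U^{(d)}_i$. In [1], two rings with factors $\mathbf U$ and $\mathbf V$ have their first $L$ modes in common, and
$$\mathbf U^{(d)}_i(1{:}\Gamma,1{:}\Gamma)=\mathbf V^{(d)}_i(1{:}\Gamma,1{:}\Gamma)\qquad(d\le L,\ i\in[I_d]).\tag{2}$$
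A change of basis acts on the index $i$ and preserves (2). The closure of the set of such pairs is therefore a coupled model. The same reasoning applies to other tensor networks with shared factors.

### 2.3 Standard facts

A Poisson variable $Z$ with mean $x$ satisfies
$$\Pr(Z\le x-y)\le e^{-y^2/(2x)},\qquad \Pr(Z\ge x+y)\le e^{-y^2/(2(x+y))}.\tag{3}$$
Suppose each free mode of a face is restricted to an independent uniform subset of prescribed size at least $q$. Hoeffding's inequality without replacement [15], applied one mode at a time, gives for any fixed set $S$
$$\Pr(\text{the density of }S\text{ increases by more than }y)\le De^{-2qy^2/D^2}.\tag{4}$$

The function $h$ is monotone and submodular, since $h(A)$ is the dimension of the projection of a generic tangent space. A *base* of such a function is a vector $b\ge0$ with $b(A)\le h(A)$ for all $A$ and $b([N])=h([N])$. We use three results of Edmonds [14].

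- **(P1)** The bases form the convex hull of the vectors of increments of $h$ along the orderings of $[N]$.
- **(P2)** A vector $x$ satisfies $x(A)\ge h(A\mid A^c)$ for all $A$ if and only if $x\ge b$ for some base $b$.
- **(P3)** For $y\in[0,\infty]^N$ there are a base $b$ and a vector $0\le x\le\min(b,y)$ with $x([N])=\min_A\{h(A)+y(A^c)\}$.

## 3 Method

The tangent space of $X$ at $g\mathcal T$ is $g$ times the tangent space at $\mathcal T$. We therefore study an arbitrary subspace in generic bases.

**Theorem 1.** *For every $D$ and $\varepsilon\in(0,1]$ there is a constant $C_0$ with the following property. Assume $I_d\ge C_0\ell$ for all $d$. Let $W\subseteq\mathbb C^E$ be a subspace, let $h_W(A)$ be the dimension of its projection to $\mathbb C^{E_A}$, and let $b$ be a base of $h_W$. Let $h_n$ be any numbers with $h_n\ge\max\{1,h_W(\{n\})\}$. Suppose that, for every $n$,*

1. *$m_n\ge b_n+\varepsilon h_n$;*
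2. *$m_n\ge C_0\ell I_J$ for every $J\subseteq\mathbb D_n$ with $I_J\le(C_0\ell)^Dh_n$.*

*Then, with probability at least $1-e^{-4\ell}$, there is $g\in G$ such that no nonzero element of $gW$ vanishes on $\Omega$.*

The proof is in Appendix A. We first degenerate $W$ so that each tensor lies in a space spanned by a staircase of product vectors. The tensors are rescaled at different speeds during the degeneration, which preserves the prescribed allocation $b$. We then show that supports in a staircase space are controlled by unions of large faces. These unions are few enough for a union bound.

The counting of dimension drops follows [7], and applying it to many subspaces at once is an idea of [8]. The covering step adapts the closure and specialization arguments of Kalachev and Panteleev [13].

## 4 Sampling Bound

Fix $\varepsilon\in(0,1]$ and a sufficiently large constant $C=C(D,\varepsilon)$. Assume $I_d\ge C\ell$ for all $d$. Define the slack of tensor $n$ by
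$$\sigma_n=\varepsilon h_n+C\ell\kappa_n,\qquad \kappa_n=\max\{I_J:\ J\subseteq\mathbb D_n,\ I_J\le(C\ell)^Dh_n\}.\tag{5}$$

**Theorem 2.** *Let $X$ be a coupled model. Each of the following conclusions holds with probability at least $1-e^{-\ell}$.*

*(a) If $m(A)\ge h(A\mid A^c)+\sigma(A)$ for every $A\subseteq[N]$, then all the tensors are finitely completable. If $X$ is also undercomplete, they are uniquely completable.*

*(b) If $m(A)\le h(A\mid A^c)-\sigma(A)$ for some nonempty $A$, then the tensors in $A$ are not all finitely completable, even when the other tensors are fully observed.*

For a single target tensor $n$, define
$$\Delta_n=\min_{A\not\ni n}\{h(A)-m(A)\}-\min_{A\ni n}\{h(A)-m(A)\}.$$

**Theorem 3.** *Let $X$ be a coupled model and $\bar\sigma=\sigma([N])$. Each of the following conclusions holds with probability at least $1-2e^{-\ell}$.*

*(a) If $\Delta_n>\bar\sigma$, then $\mathcal T_n$ is finitely completable, and uniquely completable if $X$ is undercomplete.*

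*(b) If $\Delta_n<-3\bar\sigma$, then $\mathcal T_n$ is not finitely completable.*

The proofs are in Appendices B and C. They also apply when entries are observed independently with probability $\min\{1,m_n/|E_n|\}$. That sample stochastically contains ours, and its size obeys the same upper tail bound.

To see the size of the slack, take $N$ fixed, all mode sizes equal to $I$, and $\ell=\log(NI)$. If
$$I^s\log I\ll h_n\ll I^{s+1}/\log^DI$$
for an integer $s$, then $\sigma_n=(\varepsilon+o(1))h_n$, and $\varepsilon$ is arbitrary. Some exception at integer powers is unavoidable. For nonempty $J$, the tensors $\mathcal A(i_J)\prod_{d\notin J}x_d(i_d)$ form a model of dimension $O(I^{|J|})$. Every face of type $J$ must be sampled, which takes order $I^{|J|}\log I$ draws.

For two tensors, the region of Theorem 2 is, up to the slack,
$$m_1\ge h(1\mid2),\qquad m_2\ge h(2\mid1),\qquad m_1+m_2\ge h(\{1,2\}).$$
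The total saving is $h_1+h_2-h(\{1,2\})$, which gives a precise meaning to the mutual information suggested in [1]. The saving can be divided between the two tensors in any proportion. Between the two corners of the region, neither tensor can be completed alone, although the pair can.

## 5 Application to Coupled Tensor Rings

Consider model (2) with fixed orders $D_1,D_2\in[2,D]$, all mode sizes $I\to\infty$, and $0\le\Gamma\le R$.

**Corollary 1.** *Suppose $I^{s-1}\log I\ll R^2\ll I^s/\log^DI$ for an integer $1\le s<\min\{D_1,D_2\}$. Fix $\eta>0$ and define $m_1^*$ by (1). The following hold with probability tending to one.*

*(a) If $m_1\ge m_1^*+\eta IR^2$, then $\mathcal T_1$ is finitely completable. For $s=1$ it is uniquely completable.*

*(b) If $m_1\le m_1^*-\eta IR^2$, then $\mathcal T_1$ is not finitely completable.*

The proof is in Appendix D. Formula (1) has three phases. The second ring gives no help until its samples cover its private parameters. After that, each of its samples replaces one sample of the first ring. The exchange stops when the second ring can be completed alone.

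The synthetic experiment of [1] has $D_1=D_2=4$ and $\Gamma=R$. With $L=3$, the asymptotic region is
$$m_1\ge IR^2,\qquad m_2\ge IR^2,\qquad m_1+m_2\ge5IR^2.$$
Slightly more than $2.5IR^2$ entries of each ring thus suffice, while either ring alone needs $4IR^2$. When $s=1$ and (a) applies, every global minimizer of the least squares problem of [1] returns the true $\mathcal T_1$.

## 6 Conclusion

Up to the slack (5), uniformly sampled entries attain the limits that dimension counting imposes on coupled completion, for the whole system and for each target. The results concern identifiability of generic noiseless data, and the constant $C$ is large. They give neither an efficient algorithm nor a noise bound. For models that are not undercomplete, we prove finiteness and leave uniqueness open.

## Appendix A: Proof of Theorem 1

A generic $g\in G$ will be required to satisfy finitely many nonempty Zariski-open conditions, none depending on $\Omega$. In particular, all minors of each $g_d$ are nonzero. Let $U_{d,a}$ be the span of the first $a$ columns of $g_d$. For a down-set $\Lambda\subseteq E_n$ in the coordinatewise order, define the *staircase space*
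$$V_\Lambda=g\cdot\operatorname{span}\{\mathbf e_\alpha:\alpha\in\Lambda\}.$$

### A.1 Degenerating to staircase spaces

**Lemma 1.** *There are a subspace $W^0$ and down-sets $\Lambda_n$ with $|\Lambda_n|\le h_n$ such that, for generic $g$, the space $W^1=gW^0$ has these properties.*

1. *Its $n$-th projection lies in $V_{\Lambda_n}$.*
2. *For every $S\subseteq E$, $\dim W^1(S)\le\sum_nb_n|S\cap E_n|/|E_n|$.*
3. *If restriction to $\Omega$ is injective on $W^1$, then it is injective on $g'W$ for some $g'\in G$.*

*Proof.* Let $W_n$ be the projections of $W$. The orbit closure of $(W_1,\dots,W_N)$ in a product of Grassmannians is projective. By Borel's fixed point theorem [21], it contains a point $(W_n^0)$ fixed by the upper triangular subgroup of $G$. Invariance under diagonal matrices makes $W_n^0$ a coordinate subspace, and triangular invariance makes its index set $\Lambda_n$ a down-set. By curve selection, there is $\gamma(t)\in G(\mathbb C((t)))$ with $\gamma(t)W_n\to W_n^0$ for all $n$ as $t\to0$.

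Call $Z\subseteq E$ an *information set* of a subspace if restriction to $Z$ is bijective. For an information set $Z$ of $\gamma(t)W$, let $\beta(Z)=(|Z\cap E_n|)_n$, and let $\nu(Z)$ be the $t$-adic order of its Plücker coordinate. The projections of $\gamma(t)W$ have dimensions $h_W(A)$. Choosing information sets greedily and using (P1), we find that $b$ lies in the convex hull of the $\beta(Z)$.

Consider the lower convex hull of the integer points $(\beta(Z),\nu(Z))$ above $b$. It gives $c\in\mathbb Q^N$ such that $b$ is a convex combination of vectors $\beta(Z)$ whose sets $Z$ minimize $\nu(Z)+\langle c,\beta(Z)\rangle$. Replacing $t$ by a power of $t$, we may take $c$ integral. Multiply the $n$-th component of $\gamma(t)W$ by $t^{c_n}$, and let $W^0$ be the limit. Its information sets are exactly the minimizers. Its $n$-th projection lies in $W_n^0$, which proves 1.

Let $Z$ be a minimizer and let $\pi\in G$ be a tuple of permutation matrices. Then $\pi Z$ is an information set of $\pi W^0$, hence of $gW^0$ for generic $g$. Thus $\dim W^1(S)\le|S\cap\pi Z|$. Averaging over $\pi$ and then over the convex combination proves 2.

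Finally, $W^1$ lies in the closure of the orbit of $W$ under $G$ and separate scalings of the tensors. Injectivity of restriction is an open condition that these scalings preserve. This proves 3. ∎

In A.2 and A.3 we fix $n$ and write $\Lambda=\Lambda_n$ and $V=V_\Lambda$. Call $J\subseteq\mathbb D_n$, and every face of type $J$, *coarse* if $m_n\ge C_0\ell I_J$. Subsets of coarse sets are coarse. Put
$$q=\lceil C_1\ell\rceil,\qquad k_d=\lfloor I_d/q\rfloor,$$
where $C_1$ is large and $C_0$ is large compared with $C_1$. For $\alpha\in\Lambda$, let $J(\alpha)=\{d:\alpha_d>k_d\}$. Since $\Lambda$ is a down-set, $h_n\ge\prod_d\alpha_d\ge I_{J(\alpha)}/q^D$. Hypothesis 2 gives
$$J(\alpha)\text{ is coarse for every }\alpha\in\Lambda.\tag{6}$$

### A.2 Approximating supports by faces

**Lemma 2.** *Fix a mode $d$, integers $a<a'$, and $B\subseteq[I_d]$ with $|B|=a'$. Let $u_B$ be the density of $S\subseteq E_n$ among the entries with $i_d\in B$. The tensors in $V(S)$ whose mode-$d$ fibers, restricted to $B$, all lie in $U_{d,a}|_B$ form a subspace of codimension at most*
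$$\frac{a'}{a'-a}\,u_B\,\bigl|\{\alpha\in\Lambda:a<\alpha_d\le a'\}\bigr|.$$

*Proof.* Work on the grid of entries with $i_d\in B$, and let $S_B$ be the part of $S$ in it. In mode $d$, use the first $a'$ columns of $g_d$, restricted to $B$, as a basis. In each other mode $j$, use the columns of $g_j$. Order the product basis lexicographically, with $\alpha_d$ most significant. The leading index of a nonzero tensor is the largest index with a nonzero coefficient. Let $\Xi$ be the set of leading indices of all tensors supported in $S_B$. Then $|\Xi|=|S_B|$.

The set $\Xi$ is an up-set, as in algebraic shifting [17]. Indeed, $\alpha\notin\Xi$ means that the coefficient functional at $\alpha$, on $\mathbb C^{S_B}$, is spanned by those at indices $\beta>\alpha$. For generic bases, such spanning relations are preserved by permuting the basis of any mode. If $\tau$ exchanges $\alpha_j$ and $\alpha_j-1$ in mode $j$, then $\beta>\alpha$ implies $\tau\beta>\tau\alpha$. Hence $\tau\alpha\notin\Xi$.

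Because $\Lambda$ is a down-set, the restriction of an element of $V$ uses only indices in $\Lambda$. The codimension in question is the number of leading indices of the restricted space $V(S)$ with $\alpha_d>a$. It is therefore at most $|\Xi\cap\Lambda\cap\Sigma|$, where $\Sigma=\{\alpha:a<\alpha_d\le a'\}$. By Harris's inequality [16], an up-set and a down-set in a product of chains are negatively correlated. Thus
$$|\Xi\cap\Lambda\cap\Sigma|\le\frac{|\Xi|}{|\Sigma|}|\Lambda\cap\Sigma|=\frac{a'u_B}{a'-a}|\Lambda\cap\Sigma|.\qquad∎$$

**Lemma 3.** *Fix $\lambda,\theta\in(0,1/2)$, and take $C_1,C_0$ large in terms of $D,\lambda,\theta$. Let $S\subseteq E_n$ have density $u$, and let $S^*$ be the union of the coarse faces in which $S$ has density at least $1-\theta$. Then*
$$|S^*|\le(1+2^{D+1}\theta)|S|,\qquad \dim V(S)-\dim V(S\cap S^*)\le\lambda uh_n.$$

*Proof.* Faces of one type are disjoint, so each type contributes at most $\theta|S|/(1-\theta)$ points to $S^*\setminus S$. This gives the first bound.

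Put $\rho=\lceil2D/\theta\rceil$ and $Q=\lceil4D/\lambda\rceil$. For each mode, consider the $Q$ disjoint intervals $(a,\rho a]$ with $a=\lfloor I_d/\rho^Q\rfloor\rho^j$ and $0\le j<Q$. One of them, say $(a_d,\rho a_d]$, contains $\alpha_d$ for at most $h_n/Q$ elements $\alpha\in\Lambda$. Taking $q\ge\rho^Q$ ensures $a_d\ge k_d$.

Choose independent uniform sets $B_d\subseteq[I_d]$ of size $\rho a_d$. Let $K\subseteq V(S)$ consist of the tensors whose mode-$d$ fibers restrict into $U_{d,a_d}|_{B_d}$ for every $d$. By Lemma 2, its expected codimension is at most $2Duh_n/Q\le\lambda uh_n/2$. There are at most $e^{2D\ell}$ faces. By Markov's inequality and (4), we can fix the sets $B_d$ so that:

- $K$ has codimension at most $\lambda uh_n$;
- in every face, restricting the free modes to the sets $B_d$ increases the density of $S$ by at most $\theta/2$.

It remains to show $\operatorname{supp}K\subseteq S^*$. Let $\Pi_d$ be the projection onto $U_{d,a_d}$ given by interpolation at $a_d$ fixed points of $B_d$. For $w\in K$, write
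$$w=\sum_Jw_J,\qquad w_J=\prod_{d\in J}(1-\Pi_d)\prod_{d\notin J}\Pi_d\,w.\tag{7}$$
By (6), $w_J=0$ unless $J$ is coarse. By the definition of $K$, $w_J$ vanishes wherever $i_d\in B_d$ for some $d\in J$.

Suppose $w(e)\ne0$. Choose $J$ minimal such that $w_J$ is not identically zero on the face $F$ of type $J$ through $e$. Let $F_B$ be the part of $F$ with $i_d\in B_d$ for all $d\notin J$. On $F_B$, the terms $w_{J'}$ with $J'\not\subseteq J$ vanish by the preceding paragraph, and those with $J'\subsetneq J$ vanish by minimality. So $w=w_J$ on $F_B$.

Now $w_J|_F$ is a nonzero element of $\bigotimes_{d\notin J}U_{d,a_d}$, and a nonzero vector of $U_{d,a_d}$ has fewer than $a_d$ zeros. Hence $w$ is nonzero on a fraction at least $(1-1/\rho)^D\ge1-\theta/2$ of $F_B$. It follows that $S$ has density at least $1-\theta$ in $F$, so $e\in S^*$. ∎

### A.3 Covering supports by faces

Lemma 3 leaves out a small number of dimensions. The next lemma applies to every element of $V$, at the cost of a constant factor.

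**Lemma 4.** *There is $M=M(D)$ such that every $w\in V$ is supported in a union of coarse faces of size at most $M|\operatorname{supp}w|$.*

*Proof.* Put $c=3^{-D}/2$ and $\eta=c/2^D$. Call $Y\subseteq E_n$ *closed* if it has density below $c$ in every face that it does not contain.

*Step 1: every set $S$ lies in a closed set of size at most $M|S|$, where $M=(2/\eta)^D$.* Call a face with $j$ free modes heavy if $S$ has density at least $\eta^j$ in it. Let $Y$ be the union of the heavy faces. It contains $S$ and has size at most $M|S|$.

Suppose $Y$ has density at least $c$ in a face $F$ with free set $H_0$. For some $H$, the heavy faces with free set $H$ cover a fraction at least $\eta$ of $F$. If $H\supseteq H_0$, one of them contains $F$. Otherwise, they cover the same fraction of the face $F'\supseteq F$ with free set $H\cup H_0$. Then $S$ has density at least $\eta^{|H|+1}$ in $F'$, so $F'$ is heavy. In both cases $F\subseteq Y$.

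*Step 2: a special choice of subspaces.* Given subspaces $U_d\subseteq\mathbb C^{I_d}$ of dimension $k_d$, a *face word* is a tensor supported on one coarse face, of type $J$ say, whose restriction to that face lies in $\bigotimes_{d\notin J}U_d$. Let $P_U$ be the span of the face words. Fix a closed set $Y$. We find subspaces for which
$$P_U(Y)\text{ is spanned by the face words of coarse faces contained in }Y.\tag{8}$$

Partition each $[I_d]$ at random into $k_d$ blocks of prescribed sizes at least $q$, and call a product of blocks a box. By (4) and a union bound over at most $e^{3D\ell}$ pairs, some partition has the following property. Whenever a face $F\not\subseteq Y$ meets a box, $Y$ has density below $2c=3^{-D}$ in the intersection. Let $U_d$ consist of the vectors that are constant on blocks. Then $P_U$ is a direct sum over boxes. In each box it is spanned by the indicators of the *pieces*, meaning the nonempty intersections of coarse faces with the box.

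Within one box, every $w\in P_U$ is a combination of indicators of pieces of total size at most $3^D|\operatorname{supp}w|$. This is the averaging argument for coboundary expansion [18]. Apply (7) with $\Pi_d$ the operation that sets the $d$-th index to $z_d$, where $z$ is a uniform point of the box. Only coarse $J$ occur, and $w_J$ is constant on pieces of type $J$. At a uniform point, $w_J$ is a signed sum of $2^{|J|}$ values of $w$ at uniformly distributed points. Thus the expectation of $\sum_J|\operatorname{supp}w_J|$ is at most $3^D|\operatorname{supp}w|$.

Now let $w$ be supported in $Y$. Choose a representation that minimizes the total size $t$ of the pieces coming from faces not contained in $Y$, and let $w'$ be that part of the representation. The other part is supported in $Y$, so $w'$ is too. If $t>0$, then $|\operatorname{supp}w'|<3^{-D}t$. So $w'$ has a representation of total size below $t$, a contradiction. This proves (8).

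*Step 3: generic subspaces.* All spaces $P_U$ are equivalent under $G$, so they have the same dimension. Hence $\dim P_U(Y)$ is upper semicontinuous in $U$. The span in (8) is contained in $P_U(Y)$, and its dimension is lower semicontinuous. Equality for one $U$ therefore implies equality for generic $U$.

Thus (8) holds for $U_d=U_{d,k_d}$ and every closed $Y$. By (6), $V\subseteq P_U$. Apply (8) to the closed set that Step 1 gives for $\operatorname{supp}w$. ∎

### A.4 Sampling in two rounds

Let $\mu(S)=\sum_nm_n|S\cap E_n|/|E_n|$ be the sampling intensity, and set
$$\delta=\frac\varepsilon8,\qquad\zeta=\frac{\delta}{2M},\qquad\lambda=\frac{\varepsilon\zeta\delta}2,\qquad\theta=\frac{\delta}{2^{D+2}}.$$
Since $b_n\le h_n$, hypothesis 1 gives $m_n\ge(1+\varepsilon)b_n$. By Lemma 1,
$$\dim W^1(S)\le(1-4\delta)\mu(S)\qquad(S\subseteq E).\tag{9}$$

Let $\mathcal Y$ be the family of nonempty unions of coarse faces, taken from any of the tensors. There are at most $e^{2D\ell}$ faces in all. Each coarse face has intensity at least $C_0\ell$, and each entry lies in at most $2^D$ faces. A union of $j$ distinct coarse faces thus has intensity at least $2^{-D}jC_0\ell$. For any constant $\xi>0$, a large enough $C_0$ gives
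$$\sum_{Y\in\mathcal Y}e^{-\xi\mu(Y)}\le\sum_{j\ge1}e^{j\ell(2D-2^{-D}\xi C_0)}\le\tfrac12e^{-4\ell}.\tag{10}$$

Let $K$ be a fixed subspace, and let $K'$ consist of its elements that vanish on a sample of intensity $\tau\mu$. Expose the sample in continuous time. While the current support has intensity at least $y>0$, the dimension drops at rate at least $y$. Supports only shrink, so
$$\Pr\bigl(\mu(\operatorname{supp}K')\ge y\bigr)\le\Pr\bigl(\mathrm{Poisson}(\tau y)\le\dim K\bigr).\tag{11}$$

Split $\Omega$ into independent samples of intensities $(1-\delta)\mu$ and $\delta\mu$. Let $K_1$ consist of the elements of $W^1$ that vanish on the first, and $K_2$ of those that vanish on both.

*First round.* By (3), (9) and (11), the inequality
$$\mu(\operatorname{supp}K_1(Y))<(1-\delta)\mu(Y)\tag{12}$$
fails with probability at most $e^{-2\delta^2\mu(Y)}$. By (10), it holds for all $Y\in\mathcal Y$ except with probability $e^{-4\ell}/2$. We claim that then
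$$\dim K_1(S)\le\zeta\mu(S)\qquad(S\subseteq E).\tag{13}$$

Otherwise, choose $S$ maximizing $\dim K_1(S)-\zeta\mu(S)$. The maximum is positive, so $S$ is nonempty. Let $Y=\bigcup_n(S\cap E_n)^*$ and $S'=\operatorname{supp}K_1(S\cap Y)$. Apply Lemma 3 to each tensor and use $h_n\le m_n/\varepsilon$. This gives
$$\mu(Y)\le(1+\delta/2)\mu(S),\qquad\dim K_1(S')\ge\dim K_1(S)-\tfrac12\zeta\delta\mu(S).$$
By the maximality of $S$, we get $\mu(S')\ge(1-\delta/2)\mu(S)>0$. Hence $Y\in\mathcal Y$ and $\mu(S')\ge(1-\delta)\mu(Y)$. Since $S'\subseteq\operatorname{supp}K_1(Y)$, this contradicts (12).

*Second round.* Condition on (13) and apply (11) to $K_1(Y)$. The inequality
$$\mu(\operatorname{supp}K_2(Y))<\mu(Y)/M\tag{14}$$
fails with probability at most $e^{-\delta\mu(Y)/(8M)}$. By (10), it holds for all $Y\in\mathcal Y$ except with probability $e^{-4\ell}/2$.

If $0\ne w\in K_2$, Lemma 4 applied to each component gives $Y\in\mathcal Y$ with $\operatorname{supp}w\subseteq Y$ and $\mu(Y)\le M\mu(\operatorname{supp}w)$. This contradicts (14). Thus $K_2=0$, and part 3 of Lemma 1 proves Theorem 1. ∎

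## Appendix B: Proof of Theorem 2

For $S\subseteq E$, let $r(S)$ be the dimension of the projection of $X$ to $\mathbb C^S$. It equals the generic rank of the differential of that projection. If $r(\Omega)=\dim X$, all the tensors are finitely completable. If $r(\Omega\cup E_A)>r(\Omega)$, the constant rank theorem shows that the tensors in $A$ are not.

### B.1 Finite completability and the converse

Take $C\ge2\max\{C_0(D,\varepsilon),C_0(D,\varepsilon/2)\}$. Under (a), (P2) gives a base $b$ of $h$ with $m_n\ge b_n+\sigma_n$. Let $W$ be the tangent space at a fixed generic point $\mathcal T$, so that $h_W=h$. By (5), Theorem 1 applies. Restriction to $\Omega$ is then injective on the tangent space at some smooth point $g\mathcal T$, so $r(\Omega)=\dim X$.

Under (b), we have $m(A)+\sigma(A)\le\sum_{n\in A}h_n\le\sigma(A)/\varepsilon$. By (3), $|\Omega\cap E_A|<h(A\mid A^c)$ except with probability $e^{-\varepsilon\sigma(A)/2}\le e^{-\ell}$. In that case $r(\Omega\cup E_{A^c})<\dim X$, which proves (b).

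### B.2 Two properties of the sample of one tensor

Fix a tensor $n$, number its modes $1,\dots,k$, and put $\Omega_n=\Omega\cap E_n$ and $\nu=\sum_{d\le k}I_d$. For $e\in E_n$, let $\chi(e)\in\mathbb Z^\nu$ be the indicator of the $k$ pairs $(d,e_d)$. Call $\Omega_n$ *saturating* if $\chi(\Omega_n)$ and $\chi(E_n)$ generate the same lattice.

The $\mathrm{GL}(I_d)$-orbit of a nonzero tensor has dimension at least $I_d$. So $h_n\ge I_d$, and under (a) we have $m_n\ge C\ell I_d$ for every mode of tensor $n$.

**Lemma 5.** *Under (a), $\Omega_n$ is saturating with probability at least $1-e^{-4\ell}$.*

*Proof.* Expose the samples one at a time, and call $e$ bad if $\chi(e)$ is outside the lattice generated so far. Adding a bad entry either raises the rank and multiplies the covolume by at most $\sqrt D$, or keeps the rank and at least halves the covolume. The covolume is always at least one, so at most $\nu(1+\log_2\sqrt D)$ such additions occur. They occur at rate at least $2^{-D}m_n$ while a fraction at least $2^{-D}$ of the entries is bad. By (3), the final fraction is below $2^{-D}$ except with probability $e^{-4\ell}/2$.

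Let $z_d(i)$ be the class of the unit vector $(d,i)$ modulo the final lattice. An entry is bad exactly when $\sum_dz_d(e_d)\ne0$. Each $z_d$ takes one value on more than half of $[I_d]$, since otherwise at least half of every mode-$d$ fiber is bad. These majority values sum to zero, since otherwise a fraction above $2^{-D}$ is bad. Let $O$ be the set of pairs $(d,i)$ with a non-majority value. An entry that meets $O$ exactly once is bad, and so was not sampled.

For a fixed set $O$ containing less than half of each mode, the number of samples meeting it exactly once is Poisson with mean at least $2^{-D}C\ell|O|$. There are at most $\nu^j$ sets of size $j$. Except with probability $e^{-4\ell}/2$, every such nonempty set is therefore met exactly once by some sample. Hence $O$ is empty and no entry is bad. ∎

**Lemma 6.** *Let $\Omega_n$ be saturating and $e^0\in\Omega_n$. For each $d$, let $G_d$ be a group generated by elements $B_{d,i}$, $i\in[I_d]$, with $B_{d,e^0_d}=1$. Then the tuples $B_e=(B_{1,e_1},\dots,B_{k,e_k})$ with $e\in\Omega_n$ generate $P=\prod_dG_d$.*

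*Proof.* Let $H$ be the subgroup they generate. The projection of $\Omega_n$ to two modes $d,d'$ is a connected spanning bipartite graph. Otherwise, weights $+1$ and $-1$ on the two sides of one component would give a functional that vanishes on $\chi(\Omega_n)$ but not on $\chi(E_n)$. Using
$$(x,y)(x',y)^{-1}(x',y')=(x,y')$$
along paths, we see that the projection of $H$ contains every pair $(B_{d,i},B_{d',j})$. So $H$ surjects onto $G_d\times G_{d'}$.

We now use a standard commutator argument for subdirect products [19]. Given $x_2,\dots,x_k\in G_1$, choose $y_d\in H$ with first coordinate $x_d$ and $d$-th coordinate $1$. The iterated commutator of $y_2,\dots,y_k$ is $([x_2,\dots,x_k],1,\dots,1)$. The same holds in every mode, so $H$ contains the $(k-1)$-th term of the lower central series of $P$.

In the abelian group $P/H[P,P]$, the classes of $B_e$ vanish for $e\in\Omega_n$. By saturation they vanish for all $e$. Taking $e$ to differ from $e^0$ in one mode shows that every generator vanishes, so $H[P,P]=P$. A subgroup of a nilpotent group that surjects onto its abelianization is the whole group. Hence $H=P$. ∎

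### B.3 Uniqueness

Assume that $X$ is undercomplete and that the hypothesis of (a) holds. Deleting one slice at a time, as we do below, is analogous to vertex redundancy in global rigidity [20].

*Step 1: deleting a slice.* For a slice $v=(d,i)$, let $X^v$ be the set of points of $X$ that vanish on $v$. Setting this slice to zero is a limit of elements of $G$, and it maps $X$ onto $X^v$. So $X^v$ is a coupled model with $I_d$ reduced by one.

Since $X$ is undercomplete, every $G$-orbit meets $X^v$. Thus $X^v$ contains a point at which the fiber of $X\to X_{A^c}$ has local dimension $h(A\mid A^c)$. The generic fiber dimension on $X^v$ is at most the local fiber dimension at any of its points. So the conditional dimensions of $X^v$ are at most those of $X$, and by (P2), $b$ dominates a base for $X^v$.

Deleting $v$ multiplies each $m_n$ by at least $1-1/I_d$, and each $I_J$ by at least $1/2$. Since $I_d\ge4/\varepsilon$, Theorem 1 applies to a generic tangent space of $X^v$, with $\varepsilon/2$ and the same numbers $h_n$. There are at most $De^\ell$ slices. With probability at least $1-e^{-\ell}$, we therefore have $r(\Omega)=\dim X$, every $\Omega_n$ is saturating, and at a generic point of $X$, for every slice $v$,
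$$\text{a tangent vector that vanishes on }\Omega\setminus v\text{ vanishes outside }v.\tag{15}$$
Fix such an $\Omega$.

*Step 2: moving a second completion.* Let $R_{n,d}<I_d$ be the maximal mode-$d$ rank of $\mathcal T_n$ on $X$, and let $p$ be restriction to $\Omega$. Choose a dense open set $X^\circ\subseteq X$ of smooth points at which:

- the differential of $p$ is injective, and (15) holds;
- the image under $p$ is a smooth point of $\overline{p(X)}$;
- any $R_{n,d}$ mode-$d$ slices of the $n$-th tensor are independent.

The set $p(X\setminus X^\circ)$ has dimension below $\dim X$. So for generic $\mathcal T$, every $\mathcal T'\in X$ with $p(\mathcal T')=p(\mathcal T)$ lies in $X^\circ$. Fix such a $\mathcal T'$. The map $p$ is a local biholomorphism onto $\overline{p(X)}$ at both points. Hence, for $g$ near the identity, there is a holomorphic family $\mathcal T'(g)\in X^\circ$ with
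$$\mathcal T'(1)=\mathcal T',\qquad p(\mathcal T'(g))=p(g\mathcal T).\tag{16}$$
Let each row $a_{d,i}$ of each $g_d$ range over a small ball. Varying $a_{d,i}$ changes $g\mathcal T$ only in the slice $(d,i)$. By (15) and (16), the same is true of $\mathcal T'(g)$. So the entry of $\mathcal T'(g)$ at $e$ depends only on the rows $a_{d,e_d}$.

*Step 3: Tucker form.* Fix $n$ and drop it from the notation. Fix $i\in[I_1]$ and a set $J$ of $R_1$ other indices of mode 1. Give all rows of $g_1$ except the $i$-th their identity values. Slice $i$ of $\mathcal T'(g)$ is then a unique linear combination of the slices in $J$.

The coefficients do not depend on any row $a_{d,j}$ with $d\ne1$. Indeed, slice $(d,j)$ is a combination of the other mode-$d$ slices, so deleting it leaves the slices in $J$ independent. The coefficients can thus be computed from entries that do not depend on $a_{d,j}$. They are functions of $a_{1,i}$ alone.

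By Step 2, it follows that $\mathcal T'(g_1,g_2,\dots,g_k)$ is obtained from $\mathcal T'(1,g_2,\dots,g_k)$ by a mode-1 multiplication whose $i$-th row depends only on $a_{1,i}$. Repeating this in each mode and using minimal Tucker decompositions of $\mathcal T$ and $\mathcal T'$, we get
$$(g\mathcal T)_e=\Phi(a_{1,e_1}\mathbf X_1,\dots,a_{k,e_k}\mathbf X_k),\qquad\mathcal T'(g)_e=\Phi'\bigl(x_{1,e_1}(a_{1,e_1}),\dots,x_{k,e_k}(a_{k,e_k})\bigr).$$
Here $\Phi$ and $\Phi'$ are fixed multilinear forms on $\prod_d\mathbb C^{R_d}$, the form $\Phi$ has full multilinear rank, and each $\mathbf X_d$ has full column rank.

*Step 4: the completions coincide.* For $e\in\Omega_n$, the two expressions agree identically. As the other rows vary, the first expression spans all $R_d$ linear functions of $a_{d,e_d}\mathbf X_d$. The second stays in the span of the $R_d$ coordinates of $x_{d,e_d}$. Every pair $(d,i)$ occurs in some sample, so
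$$x_{d,i}(a)=a\mathbf X_d\mathbf A_{d,i}$$
for a unique invertible matrix $\mathbf A_{d,i}$. Consequently,
$$\Phi'(z_1\mathbf A_{1,e_1},\dots,z_k\mathbf A_{k,e_k})=\Phi(z_1,\dots,z_k)\tag{17}$$
for all vectors $z_d$ and all $e\in\Omega_n$.

Fix $e^0\in\Omega_n$ and put $B_{d,i}=\mathbf A_{d,i}\mathbf A_{d,e^0_d}^{-1}$. Then (17) holds at $e$ exactly when $B_e$ lies in the stabilizer of $\Phi$. The stabilizer is a group, so Lemma 6 gives (17) for every $e\in E_n$. Hence $\mathcal T'_n=\mathcal T_n$, and this holds for every $n$. ∎

## Appendix C: Proof of Theorem 3

(a) Choose $A$ minimizing $h(A)-m(A)+\sigma(A)$. Since $\Delta_n>\bar\sigma$, we have $n\in A$. For $A'\subseteq A$, comparing $A$ with $A\setminus A'$ gives
$$m(A')\ge h(A)-h(A\setminus A')+\sigma(A').$$
Apply Theorem 2(a) to $X_A$, which is undercomplete whenever $X$ is.

(b) Put $y=\min_{A\ni n}\{h(A)+m(A^c)\}$. Let $A_0$ minimize the same expression among the sets that omit $n$. Its value is $y+\Delta_n<y\le\dim X$, so $m(A_0^c)\le\dim X\le\bar\sigma/\varepsilon$. By (3), except with probability $e^{-\varepsilon\bar\sigma/4}$,
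$$r(\Omega)\le h(A_0)+|\Omega\cap E_{A_0^c}|\le y+\Delta_n+\bar\sigma<y-2\bar\sigma.$$

Apply (P3) to $m$ with its $n$-th coordinate replaced by $\infty$. We get a base $b$ and a vector $0\le x\le b$ with $x([N])=y$ and $x_j\le m_j$ for $j\ne n$. Couple a sample with means $x_j$ so that it lies in $\Omega\cup E_n$. Add an independent sample $\Omega'$ with means $b_j-x_j+\sigma_j$.

By Theorem 2(a), the union of these two samples has rank $\dim X$ except with probability $e^{-\ell}$. By (3), $|\Omega'|\le\dim X-y+2\bar\sigma$ except with probability $e^{-\varepsilon\bar\sigma/6}$. Therefore
$$r(\Omega\cup E_n)\ge\dim X-|\Omega'|\ge y-2\bar\sigma>r(\Omega).$$
Since $\bar\sigma\ge C\ell$, the total failure probability is at most $2e^{-\ell}$. ∎

## Appendix D: Proof of Corollary 1

We first compare dimensions with parameter counts. Consider one ring of order $k+1$, and put $t=\lceil R^{1/k}\rceil$. Since $R^2=o(I^k)$, we have $t^2=o(I)$.

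For $0\le c<t$, define an $R\times R$ matrix by $\mathbf S_c\mathbf e_x=\mathbf e_{tx+c}$. Here $0\le x<R$, and out-of-range vectors are read as zero. By base-$t$ expansion, the products
$$\mathbf S_{c_1}\cdots\mathbf S_{c_k}\,\mathbf e_0\mathbf e_0^{\mathrm T}\,\mathbf S_{c_{k+1}}^{\mathrm T}\cdots\mathbf S_{c_{2k}}^{\mathrm T}$$
include all matrix units. Absorb $\mathbf e_0\mathbf e_0^{\mathrm T}$ into a neighboring factor and group the $2k$ factors in consecutive pairs. This gives $k$ families of $t^2$ matrices whose ordered products span all $R\times R$ matrices. Generic families therefore have the same property.

Near generic factors, it follows that the tensor and the first $t^2$ matrices of every factor determine all the remaining matrices. The generic fiber of the parametrization thus has dimension at most $(k+1)t^2R^2=o(IR^2)$. Under (2), each ring separately has generic factors. Hence
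$$h_n=D_nIR^2-o(IR^2),\qquad h(\{1,2\})=(D_1+D_2)IR^2-LI\Gamma^2-o(IR^2).$$
Substituting these values gives
$$\Delta_1=\min\{0,h_2-m_2\}-\min\{h_1-m_1,\ h(\{1,2\})-m_1-m_2\}=m_1-m_1^*+o(IR^2).$$

Take $\ell=\log(2I)$. The assumption on $R$ gives $\kappa_n\le I^s$ and $\ell\kappa_n=o(IR^2)$, so $\bar\sigma\le(2D\varepsilon+o(1))IR^2$. Apply Theorem 3 with $\varepsilon=\min\{1,\eta/(7D)\}$. When $s=1$, the slices of any mode span a space of dimension at most $2R^2<I$, so the model is undercomplete. ∎
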